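# τ-estimates for the multivariate linear model with many responses and an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study τ-estimates for the multivariate linear model with $n$ observations, $p$ fixed predictors and $q$ Gaussian responses. Here $q$ is large but small compared with $n$, $p$ may be proportional to $n$, and the ρ-functions are smooth, eventually constant and concave in the squared distance. For every design with $p/n$ below and bounded away from the exact-fit limit, we reduce the minimization defining the estimate, up to a small error, to a deterministic problem involving only the design. If the largest leverage is below a constant determined by the τ-scale, then at most observations the fit is close to a weighted least squares fit with nonrandom weights, which to first order increase with leverage. For these designs we obtain a necessary and sufficient condition for asymptotic equivalence with least squares, and we show that the efficiency need not tend to one as $q$ grows. The bisquare S-estimate with nominal breakdown point 0.5 is asymptotically equivalent to least squares for all designs with equal leverages if $\lim p/n<3/7$. This fails for some such designs if $0.4903<\lim p/n<0.5$.

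*AMS subject classification:* 62F35; 62H12; 62J05

*Keywords:* Multivariate regression; τ-estimates; Leverage; Efficiency; High dimension

## 1. Introduction

Consider the multivariate linear model (MLM)

$$y_i=B_0'x_i+u_i,\qquad 1\le i\le n,\tag{1.1}$$

where the $x_i'$ are the rows of a fixed $n\times p$ matrix $X$ of rank $p$, and the $u_i$ are independent $N_q(0,\Sigma_0)$ vectors with $\Sigma_0$ nonsingular. Let $\widehat B$ be the least squares estimate (LSE) and $P=X(X'X)^{-1}X'$ the hat matrix. The leverages are $h_i=P_{ii}$, and we put $h=\max_i h_i$.

García Ben, Martínez and Yohai [7] defined τ-estimates for this model, building on Yohai and Zamar [18] and Lopuhaä [13]. The class contains the S-estimates. They observed that the Gaussian efficiency of the bisquare S-estimate approaches one as $q$ increases. For location and scatter this effect was shown by Rocke [17], and Maronna and Yohai [16] found it in simulations for τ-estimates with any tuning. The limit is computed by first letting $n\to\infty$ with $p$ fixed, as in the later theory of Kudraszow and Maronna [10] and Lopuhaä et al. [14].

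When $p/n$ is not small, high-breakdown estimates for one response lose much of their nominal efficiency [15]. We ask whether many responses restore it and, if they do not, what the τ-estimate becomes.

The closest results that we know do not answer this. The classical fixed-design theory of Huber [8] and Davies [4] concerns vanishing leverages. For $p$ proportional to $n$, El Karoui et al. [6] and Donoho and Montanari [5] treat convex losses and random designs, and Lei et al. [12] treat convex losses and fixed designs satisfying regularity conditions. Couillet et al. [2] show that in high dimension an M-estimate of scatter is close to a weighted covariance matrix with explicit weights. Their conclusion resembles ours, but their proof uses a monotonicity condition that excludes bounded ρ-functions.

In this paper we describe the global minimizer of the nonconvex τ-criterion when $1\ll q\ll n$, with finite-sample bounds that are uniform over designs. If $h$ is below a fixed constant, the weights essentially stop depending on the responses, and the τ-estimate behaves like a linear estimate. Its squared distance from the LSE is then governed by

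$$\mathcal E(X)=\sum_{i,j}P_{ij}^2\,(h_i-h_j)^2.\tag{1.2}$$

For larger leverages a second effect can occur: the estimate may give unequal weights even though all leverages are equal.

Section 2 contains the definitions and assumptions. Section 3 reduces the τ-criterion to a problem on the design. Section 4 treats linearity and efficiency, and Section 5 gives explicit thresholds for designs with equal leverages. All proofs are collected in the Appendix.

## 2. τ-estimates and their weights

For $a\in R^n$ write $\langle a\rangle=n^{-1}\sum_i a_i$. Products and functions of vectors are taken coordinatewise. We work with squared distances, and so replace the two ρ-functions of [7] by $r_j(t)=\rho_j(\sqrt t)/\max\rho_j$. Fix $\eta\in(0,1)$ and define $t_0$ by $r_1(t_0)=\eta$. We assume throughout:

(A1) $r_1$ and $r_2$ are concave and nondecreasing, vanish at 0, and equal 1 on a half-line.

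(A2) $r_1$ and $r_2$ have Lipschitz second derivatives on $[0,\infty)$.

(A3) $r_2(t)-tr_2'(t)>0$ for $t>0$, and $r_1''(t_0)<0$.

The first part of A3 is condition A6 of [7]. The bisquare functions $r_j(t)=1-(1-t/c_j^2)_+^3$ satisfy A1–A3 for all $c_1,c_2>0$.

Let $\mathcal D$ be the set of $t\in[0,\infty)^n$ with more than $\eta n$ nonzero entries. For $t\in\mathcal D$, let $\sigma(t)>0$ be the unique solution of $\langle r_1(t/\sigma)\rangle=\eta$, and put $z=t/\sigma(t)$. The squared τ-scale and its weights are

$$T(t)=\frac{t_0\,\sigma(t)\langle r_2(z)\rangle}{r_2(t_0)},\qquad \omega(t)=\frac{t_0\,\{r_2'(z)+\lambda r_1'(z)\}}{r_2(t_0)},\qquad \lambda=\frac{\langle r_2(z)-zr_2'(z)\rangle}{\langle zr_1'(z)\rangle}.\tag{2.1}$$

They are normalized so that $T(\mathbf 1)=1$ and $\omega(\mathbf 1)=\mathbf 1$. The vector $\omega$ is proportional to the weights in Theorem 1 of [7].

Let $d^2(B,\Sigma)$ have entries $(y_i-B'x_i)'\Sigma^{-1}(y_i-B'x_i)$. A *τ-estimate* $(\widetilde B,\widetilde\Sigma)$ minimizes $\det\Sigma$ subject to

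$$T(d^2(B,\Sigma))=q.\tag{2.2}$$

A different constant in (2.2), such as the one used in [7], only rescales $\widetilde\Sigma$. Taking $r_2=r_1$ gives an S-estimate. We write $\widetilde w=\omega(d^2(\widetilde B,\widetilde\Sigma))$.

The sensitivity of the weights to the distances is measured by

$$\gamma=-\frac{t_0^2\{r_2''(t_0)+\lambda_0r_1''(t_0)\}}{r_2(t_0)}>0,\tag{2.3}$$

where $\lambda_0$ is the value of $\lambda$ at $t=\mathbf 1$. For the bisquare S-estimate with $\eta=0.5$, we have $\gamma=2(2^{1/3}-1)\approx0.520$.

We compare two coefficient matrices through their fitted values, using the distance $\Delta$ given by

$$\Delta^2(B_1,B_2)=\frac1n\sum_{i=1}^n\min\Big\{1,\ \frac1q\big\|\Sigma_0^{-1/2}(B_1-B_2)'x_i\big\|^2\Big\}.$$

For large $q$, $\Delta^2(\widehat B,B_0)$ is close to $p/n$. So when $p$ is proportional to $n$, a difference with $\Delta\to0$ is negligible compared with the estimation error.

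Finally, we assume $q\ge2$ and put

$$\varepsilon=(q^{-1}\log q)^{1/2}+q/n.$$

"With high probability" means with probability at least $1-4\exp(-n/2)$. The positive constants $c,C,K,\varepsilon_0$, and those implied by $O(\cdot)$, depend only on $r_1,r_2,\eta$, and on $\delta$ where it appears. They never depend on $n,p,q$ or $X$.

## 3. Reduction to a problem on the design

For a $p\times n$ matrix $L$, let $t(L)$ be the vector of squared norms of the rows of $I-XL$. These are the residual variances of the linear estimate with matrix $L$ under unit error variance. Define

$$\tau_X^2=\inf_L T(t(L)),\qquad F(w)=\min_L\langle w\,t(L)\rangle,$$

$$\mathcal W=\{w\in[0,\infty)^n:\ \langle wt\rangle\ge T(t)\text{ for all }t\in\mathcal D\}.$$

If $p<(1-\eta)n$, then $t(L)\in\mathcal D$, because $I-XL$ has rank at least $n-p$.

**Theorem 1.** *Suppose that $p\le(1-\eta-\delta)n$ for some $\delta>0$, and that $\varepsilon\le\varepsilon_0$. Then $\tau_X^2=\inf_{\mathcal W}F$, and a τ-estimate exists almost surely. With high probability, every τ-estimate satisfies*

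$$\big|\det(\Sigma_0^{-1}\widetilde\Sigma)^{1/q}-\tau_X^2\big|\le C\varepsilon,$$

*and there is a vector $v\in\mathcal W\cap[0,K]^n$ such that*

$$\max_i|v_i-\widetilde w_i|\le C\varepsilon,\qquad F(v)\le\tau_X^2+C\varepsilon.\tag{3.1}$$

**Remark.** Nothing is assumed about $X$ beyond its rank. The limit $1-\eta$ cannot be raised: $p$ observations can always be fitted exactly, and the scale degenerates when $p>(1-\eta)n$. The reason behind the theorem is that the estimate chooses only $n$ weights, while the criterion is a function of $nq$ independent errors.

## 4. Asymptotic linearity and efficiency

For $w\in[1/2,2]^n$ and $W=\operatorname{diag}(w)$, put

$$L_w=(X'WX)^{-1}X'W,\qquad H_w=XL_w,\qquad t^w=t(L_w).$$

Let $B_w=L_wY$ be the weighted LSE, where $Y$ has rows $y_i'$.

**Theorem 2.** *There is an $h_0>0$, depending only on $r_1,r_2,\eta$, such that for every design with $h\le h_0$ the equation*

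$$w=\omega(t^w)\tag{4.1}$$

*has exactly one solution $w^*$ in $[1/2,2]^n$. If also $\varepsilon\le\varepsilon_0$, then with high probability every τ-estimate satisfies*

$$\langle(\widetilde w-w^*)^2\rangle\le C\varepsilon,\qquad \Delta^2(\widetilde B,B_{w^*})\le C\varepsilon.$$

Equation (4.1) does not involve the responses. The next theorem describes its solution.

**Theorem 3.** *The constant $h_0$ can be chosen so that, for every design with $h\le h_0$,*

$$w_i^*=1+\gamma\,(h_i-p/n)+O(h^2),\tag{4.2}$$

$$\|H_{w^*}-P\|_F^2=\frac{\gamma^2}{2}\,(1+O(h))\,\mathcal E(X),\tag{4.3}$$

*where the factor $1+O(h)$ lies between $1/2$ and $2$.*

Thus, to first order, the estimate gives *more* weight to observations with high leverage, whose residuals are smaller.

To remove the truncation in $\Delta$, we use the following condition on a sequence of designs. Here $X_I$ consists of the rows indexed by $I$.

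(A4) There is a $\delta_0>0$ such that $X_I'X_I\ge\delta_0X'X$ whenever $\#I\ge(1-\delta_0)n$.

**Corollary.** *Suppose that $h\le h_0$, $\liminf p/n>0$, $q\to\infty$ and $q/n\to0$.*

(a) *$\Delta(\widetilde B,\widehat B)\to0$ in probability if and only if $\mathcal E(X)/n\to0$.*

(b) *Under A4, the efficiency relative to the LSE satisfies*

$$\frac{\|X(\widehat B-B_0)\Sigma_0^{-1/2}\|_F^2}{\|X(\widetilde B-B_0)\Sigma_0^{-1/2}\|_F^2}-\frac{p}{p+\|H_{w^*}-P\|_F^2}\to0\quad\text{in probability.}$$

**Remark.** The quantity $\mathcal E(X)$ is the squared Frobenius norm of the commutator of $P$ with its own diagonal. Commutators of this kind appear in the comparison of ordinary and generalized least squares by Kruskal [9] and Bloomfield and Watson [1]. We have $\mathcal E(X)=0$ when the leverages are equal, and also in every one-way layout, whatever the cell sizes.

For an example with a loss of efficiency, take $X=(X_0',2X_0')'$, where $X_0$ is an $(n/2)\times p$ matrix of independent standard normal entries and $p/n\to\alpha\in(0,h_0/2)$. The leverages of $X_0$ tend uniformly to $2\alpha$. Hence $h\to8\alpha/5$ and $\mathcal E(X)/p\to288\alpha^2/625$ in probability. Condition A4 holds with probability tending to one, by the Gaussian bounds on extreme singular values [3] and a union bound over $I$. The efficiency therefore stays below one. The loss is modest, since $\mathcal E(X)\le h^2p$ always, but adding responses does not remove it.

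## 5. Designs with equal leverages

We have not computed $h_0$. For nearly equal leverages and bisquare functions we can give an explicit range. Put $\alpha=p/n$ and $\beta=n^{-1}\sum_i|h_i-\alpha|$.

**Theorem 4.** *Let $r_1,r_2$ be bisquare functions with $c_2\ge c_1$, and let $\eta\le1/2$. Suppose that $\alpha\le3/7-\delta$ for some $\delta>0$, and that $\varepsilon\le\varepsilon_0$. Then with high probability every τ-estimate satisfies*

$$\langle(\widetilde w-\mathbf 1)^2\rangle\le C(\varepsilon+\beta),\qquad \Delta^2(\widetilde B,\widehat B)\le C(\varepsilon+\beta).$$

When the leverages are equal, $w=\mathbf 1$ solves (4.1) for every $\alpha$. Nevertheless, some restriction on the leverage is needed in Theorems 2 and 4, as is shown by designs in which every point is used twice.

**Theorem 5.** *Let $X=(X_0',X_0')'$ have all its leverages equal to $\alpha$. Suppose that, for some $\delta>0$,*

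$$\frac1{1+2\gamma}+\delta\le\alpha\le1-\eta-\delta,$$

*and that $\varepsilon\le\varepsilon_0$. Then with high probability every τ-estimate satisfies*

$$\langle(\widetilde w-\mathbf 1)^2\rangle\ge c,\qquad \|X(\widetilde B-\widehat B)\Sigma_0^{-1/2}\|_F^2\ge c\,nq.$$

Such designs have $\alpha\le1/2$, so the theorem applies only when $\gamma>1/2$. For the bisquare S-estimate with $\eta=0.5$ we have $1/(1+2\gamma)=0.49027\ldots$. The largest $p/n$ up to which its weights are asymptotically constant for *all* designs with equal leverages therefore lies between $3/7=0.4285\ldots$ and $0.4903$. We have not determined its exact value.

The condition $c_2\ge c_1$ cannot simply be dropped from Theorem 4. With $\eta=0.5$, the ratio $c_2/c_1=4.28/6.77$ from Tables 1 and 2 of [7] gives $\gamma\approx1.18$, and Theorem 5 then applies from $\alpha=0.30$.

## Appendix

By equivariance we take $B_0=0$, $\Sigma_0=I$ and $X'X=I$. Then $Y=U$ has independent standard normal entries. We use two standard facts.

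(F1) If $f$ is $\ell$-Lipschitz in the Frobenius norm, then $\Pr\{f(U)>Ef(U)+\ell x\}\le\exp(-x^2/2)$. Also $E\|U\|\le\sqrt n+\sqrt q$, where $\|\cdot\|$ is the operator norm [3].

(F2) If $g_1,\dots,g_m$ are independent standard normal and $a_i\in[0,1]$, then $\Pr\{\sum a_i(g_i^2-1)>2\sqrt{my}+2y\}\le\exp(-y)$ [11, Lemma 1].

For $w\ge0$, let $\Pi_w$ be the orthogonal projection onto the range of $W^{1/2}X$, and put

$$M_w=W^{1/2}(I-\Pi_w)W^{1/2},\qquad S_w=U'M_wU/n.$$

Since $u'M_wu=\min_b\sum w_i(u_i-x_i'b)^2$ for $u\in R^n$, the matrix $M_w$ is nondecreasing and positively homogeneous in $w$, and $F(w)=\operatorname{tr}M_w/n$. If $w$ is the indicator of a set $I$, then $M_w$ is a projection of rank at least $\#I-p$. Hence

$$F(w)\ge a(m-p)/n\quad\text{if }m\text{ entries of }w\text{ are at least }a.\tag{A.1}$$

For any $B$ and any weighted least squares solution $B_w$,

$$(U-XB)'W(U-XB)=nS_w+(B-B_w)'X'WX(B-B_w).\tag{A.2}$$

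### A.1. Theorem 1

We need three lemmas. Part (a) of the first is the tangent-line argument that underlies reweighting algorithms; the descent property for τ-estimates is noted in [16].

**Lemma A.1.**

(a) *For $t\in\mathcal D$ we have $\omega(t)\in\mathcal W$ and $\langle\omega(t)t\rangle=T(t)$. Every $w\in\mathcal W$ has $\langle w\rangle\ge1$ and at least $(1-\eta)n$ positive entries.*

(b) *Given $\delta\in(0,1)$, there is a $c_0\in(0,1)$ such that, for every $t\in\mathcal D$, at least $(1-\eta-\delta/2)n$ entries of $\omega(t)$ are at least $c_0\max_i\omega_i(t)$.*

(c) *There is a $C_0$ with the following property. If $w\in\mathcal W$, $v\ge0$ and $v\ge w-a\mathbf 1$ with $0\le a<1/C_0$, then $v/(1-C_0a)\in\mathcal W$.*

**Proof.** (a) The identity follows from the definition of $\lambda$. Let $\bar t\in\mathcal D$ and $\bar z=\bar t/\sigma(\bar t)$. Apply the tangent inequality to the concave function $r_2+\lambda r_1$ and use $\langle r_1(\bar z)\rangle=\langle r_1(z)\rangle$. This gives

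$$\langle r_2(\bar z)\rangle\le\langle r_2(z)\rangle+\big\langle\{r_2'(z)+\lambda r_1'(z)\}(\bar z-z)\big\rangle=\big\langle\{r_2'(z)+\lambda r_1'(z)\}\bar z\big\rangle,$$

that is, $T(\bar t)\le\langle\omega(t)\bar t\rangle$. For the last assertion, test $w$ against $\mathbf 1$ and against the indicator of $\{i:w_i=0\}$.

(b) At least $\eta n/2$ indices have $r_1(z_i)\ge\eta/2$. The function $r_2(x)-xr_2'(x)$ is nondecreasing, and positive for $x>0$. Hence

$$\langle r_2(z)\rangle\ge\langle r_2(z)-zr_2'(z)\rangle\ge c.\tag{A.3}$$

Also $\langle zr_1'(z)\rangle\le\langle r_1(z)\rangle=\eta$. Thus $\lambda\ge c$, and so $\max_i\omega_i\le C\lambda$. Since $\langle1-r_1(z)\rangle=1-\eta$, at least $(1-\eta-\delta/2)n$ indices have $r_1(z_i)\le1-\delta/2$. For these, $r_1'(z_i)\ge c$ and therefore $\omega_i\ge c\lambda$.

(c) Let $r_1=r_2=1$ on $[m,\infty)$. For $t\in\mathcal D$ put $\bar t=\min(t,m\sigma(t))$. Then $T(\bar t)=T(t)$, and (A.3) gives $\max_i\bar t_i\le C_0T(t)$. Therefore $\langle vt\rangle\ge\langle w\bar t\rangle-a\langle\bar t\rangle\ge(1-C_0a)T(t)$. □

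**Lemma A.2.** *Let $p\le(1-\eta-\delta)n$ and $q\le\delta n/2$. Almost surely a τ-estimate exists, and for every τ-estimate $\widetilde B$ is a weighted least squares solution with weights $\widetilde w$, $\widetilde\Sigma=S_{\widetilde w}$, and $\det\widetilde\Sigma=\min_{\mathcal W}\det S_w$.*

**Proof.** Almost surely no $B$ fits more than $p$ observations exactly, and $S_w$ is nonsingular whenever $w$ has at least $p+q$ positive entries. So $d^2(B,\Sigma)\in\mathcal D$ always, and $S_w$ is nonsingular on $\mathcal W$.

The τ-estimates are the minimizers of $Q(B,\Sigma)=\det(\Sigma)^{1/q}T(d^2(B,\Sigma))/q$, rescaled to satisfy (2.2). For $w\in\mathcal W$ we have $Q(B_w,S_w)\le\det(S_w)^{1/q}$. For $w=\omega(d^2(B,\Sigma))$, Lemma A.1(a), (A.2) and the arithmetic–geometric mean inequality give $Q(B,\Sigma)\ge\det(S_w)^{1/q}$. Equality here forces $B$ to be a weighted least squares solution and $\Sigma$ to be proportional to $S_w$. Under (2.2) the factor is one. This proves everything except existence.

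Let $w_k$ be the weights along a minimizing sequence for $Q$. The numbers $\det S_{w_k}$ are bounded, so the $w_k$ are bounded by Lemma A.1(b). A subsequence converges to some $w\in\mathcal W$, and along it $w_k\ge(1-o(1))w$. Hence $\det(S_w)^{1/q}\le\inf Q$, and $(B_w,S_w)$ minimizes $Q$. □

**Lemma A.3.** *Let $w\in[0,1]^n$ be nonrandom and $0<x\le1$. With probability at least $1-2\exp(-x^2nq)$,*

$$F(w)-3x-3q/n\le\det(S_w)^{1/q}\le\operatorname{tr}(S_w)/q\le F(w)+4x.$$

**Proof.** The middle inequality always holds, and the last follows from F2.

For the first, let $U_j$ be the columns of $U$. Gram–Schmidt orthogonalization gives $\det(nS_w)=\prod_jU_j'M_jU_j$. Here $M_j$ depends only on $U_1,\dots,U_{j-1}$, $0\le M_j\le I$, and $\operatorname{tr}M_j\ge m:=\lfloor nF(w)\rfloor-q$. Put $s=\lceil xn\rceil$. We may assume $m>2s$, since otherwise the claimed lower bound is negative.

The vector of eigenvalues of $M_j$ dominates a convex combination of 0–1 vectors having $m$ ones. As $y^{-s}$ is convex and decreasing,

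$$E\{(U_j'M_jU_j)^{-s}\mid U_1,\dots,U_{j-1}\}\le E(\chi_m^2)^{-s}=\prod_{l=1}^s(m-2l)^{-1}\le(m-2s)^{-s}.$$

By Markov's inequality, $\det(nS_w)^{1/q}\ge\exp(-x)(m-2s)$ except with probability at most $\exp(-xsq)$. Finally, $m-2s\ge nF(w)-2xn-3q$. □

**Proof of Theorem 1.** By Lemma A.1(a), both $\tau_X^2$ and $\inf_{\mathcal W}F$ equal the infimum of $\langle w\,t(L)\rangle$ over $w\in\mathcal W$ and $L$, and it suffices to use vectors $w=\omega(t)$. For these, Lemma A.1(b) and (A.1) give $F(w)\ge(c_0\delta/2)\max_iw_i$. Since $F(\mathbf 1)\le1$, we may further restrict to $\max_iw_i\le K_0:=16/(c_0\delta)$.

Apply Lemma A.3, with $x=2(q^{-1}\log q)^{1/2}$, to each of the at most $q^{2n}$ vectors $g\in\{0,1/q,\dots,1\}^n$, and apply F1 to $\|U\|$. With probability at least $1-3\exp(-n/2)$ we obtain $\|U\|\le3\sqrt n$ and

$$F(g)-C\varepsilon\le\det(S_g)^{1/q}\le\operatorname{tr}(S_g)/q\le F(g)+C\varepsilon\quad\text{for all such }g.\tag{A.4}$$

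We work on this event.

Given $w\in\mathcal W$, put $\mu=\max_iw_i$ and let $g$ be $w/\mu$ rounded down to the grid. If $\mu\le K_0$, Lemma A.1(c) shows that $w^\flat=\mu g/(1-C_0\mu/q)$ belongs to $\mathcal W$. Lemma A.2 and (A.4) then give

$$\det(\widetilde\Sigma)^{1/q}\le F(w^\flat)+C\varepsilon\le F(w)+C\varepsilon.\tag{A.5}$$

Consequently $\det(\widetilde\Sigma)^{1/q}\le\tau_X^2+C\varepsilon\le2$.

Now take $w=\widetilde w$, with its $\mu\ge1$ and $g$. For small $\varepsilon_0$, Lemma A.1(b) and (A.1) give $F(g)\ge c_0\delta/4$, and hence

$$\det(\widetilde\Sigma)^{1/q}\ge\det(S_{\mu g})^{1/q}\ge\mu\{F(g)-C\varepsilon\}\ge\mu c_0\delta/8.\tag{A.6}$$

Thus $\mu\le K_0$. Put $v=\widetilde w^\flat$ and $K=2K_0$. Then $v\in\mathcal W\cap[0,K]^n$ and $\max_i|v_i-\widetilde w_i|\le C/q$. Moreover, (A.6) gives $\det(\widetilde\Sigma)^{1/q}\ge F(v)-C\varepsilon\ge\tau_X^2-C\varepsilon$. Together with the upper bound, this proves the theorem. □

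We record one more consequence. By (A.4)–(A.6), the three numbers $\det(\widetilde\Sigma)^{1/q}$, $\det(S_{\mu g})^{1/q}$ and $\operatorname{tr}(S_{\mu g})/q$ equal $F(v)+O(\varepsilon)$ and are bounded away from zero. Since $S_{\mu g}\le\widetilde\Sigma\le9KI$, concavity of $\log\det$ gives

$$0\le\operatorname{tr}(\widetilde\Sigma-S_{\mu g})\le9K\{\log\det\widetilde\Sigma-\log\det S_{\mu g}\}\le Cq\varepsilon.$$

Therefore

$$\operatorname{tr}(\widetilde\Sigma)/q=F(v)+O(\varepsilon).\tag{A.7}$$

### A.2. Theorem 2

Lemma A.4 bounds how much the criterion can gain by refitting after a change of weights. Lemma A.5 bounds from below what that change costs.

**Lemma A.4.** *Let $w\in[1/2,2]^n$ be nonrandom, and put $N=I-H_w$ and $\Gamma(v)=\langle vt^w\rangle-F(v)$.*

(a) *Let $v\in[0,K]^n$ and $V=\operatorname{diag}(v)$. Choose an orthonormal basis $\xi_1,\dots,\xi_p$ of the range of $X$ with $\xi_j'V\xi_k=0$ for $j\ne k$, and put $a_j=\xi_j'V\xi_j$. Then*

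$$\Gamma(v)=\frac1n\sum_{a_j>0}\frac{\|N'V\xi_j\|^2}{a_j}\le64Kh\,\langle(v-w)^2\rangle.\tag{A.8}$$

(b) *Under the assumptions of Theorem 1, with high probability its conclusions hold and its vector $v$ satisfies*

$$\frac1{nq}\sum_i\widetilde w_i\|(\widetilde B-B_w)'x_i\|^2=\Gamma(v)+O(\varepsilon),\tag{A.9}$$

$$\Delta^2(\widetilde B,B_w)\le C\{\langle(v-w)^2\rangle+\varepsilon\}.\tag{A.10}$$

**Proof.** (a) Since $I-XL=N-X(L-L_w)$, we have $n\Gamma(v)=\|\Pi_vV^{1/2}N\|_F^2$. The vectors $V^{1/2}\xi_j/\sqrt{a_j}$ with $a_j>0$ form an orthonormal basis of the range of $\Pi_v$. This gives the equality.

The matrix $W^{1/2}NW^{-1/2}$ is an orthogonal projection, so $\|N\|\le2$. Also $N'W\xi_j=0$. Put $m_j=\|(V-W)\xi_j\|^2$. If $a_j\ge1/4$, the $j$th term of the sum is at most $16m_j$. If $a_j<1/4$, it is at most $4\|V\xi_j\|^2/a_j\le4K$, while $m_j\ge\{\xi_j'(W-V)\xi_j\}^2\ge1/16$. In both cases the term is at most $64Km_j$. Finally, $\sum_jm_j=\sum_ih_i(v_i-w_i)^2$.

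(b) Let $q\hat t_i$ be the squared norm of the $i$th row of $NU$. It is distributed as $t_i^w\chi_q^2$, and $t_i^w\le4$. The function $f(U)=\sqrt q\,\|\hat t^{1/2}-(t^w)^{1/2}\|$ is 2-Lipschitz and has $Ef^2\le8n$. By F1, $f\le5\sqrt n$ except with probability $\exp(-n/2)$. The Cauchy–Schwarz inequality then gives $\langle|\hat t-t^w|\rangle\le C/\sqrt q$.

By (A.2) and Lemma A.2, the left side of (A.9) equals $\langle\widetilde w\hat t\rangle-\operatorname{tr}(\widetilde\Sigma)/q$. So (A.9) follows from (3.1) and (A.7). The fraction of indices with $\widetilde w_i<1/4$ is at most $16\langle(\widetilde w-w)^2\rangle$. Using (A.8) and (A.9) for the remaining indices gives (A.10). □

**Lemma A.5.** *There is an $a_0>0$ such that the following hold on the cube $\|t-\mathbf 1\|_\infty\le2a_0$.*

(a) *The map $\omega$ is $C$-Lipschitz in the Euclidean norm. With $a=\|t-\mathbf 1\|_\infty$,*

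$$\omega_i(t)=1+O(a),\qquad \omega_i(t)-\omega_j(t)=-(\gamma+O(a))(t_i-t_j).$$

(b) *If $a\le a_0$ and $v\in\mathcal W\cap[0,K]^n$, then $\langle vt\rangle-T(t)\ge c\,\langle(v-\omega(t))^2\rangle$.*

**Proof.** (a) We have $1-a\le t_0\sigma(t)\le1+a$. Hence $z_i=t_0+O(a)$ and $\lambda=\lambda_0+O(a)$. Both expansions follow from (2.1), A2 and the mean value theorem. Implicit differentiation shows that all partial derivatives of $\sigma$ and $\lambda$ are $O(1/n)$ on a small cube. So the Jacobian of $\omega$ is a bounded diagonal matrix plus a matrix with entries $O(1/n)$, and its norm is bounded.

(b) Put $\bar t=t-s(v-\omega(t))$, where the constant $s>0$ is small enough for $\bar t$ to lie in the cube. Lemma A.1(a) gives $\langle v\bar t\rangle\ge\langle\omega(\bar t)\bar t\rangle$ and $T(t)\le\langle\omega(\bar t)t\rangle$. Therefore

$$\langle vt\rangle-T(t)\ge\big\langle(v-\omega(\bar t))(t-\bar t)\big\rangle\ge(s-Cs^2)\langle(v-\omega(t))^2\rangle.$$

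It remains to take $s\le1/(2C)$. □

**Proof of Theorem 2.** Take $h_0\le(1-\eta)/2$. Since $p/n\le h$, Theorem 1 applies with $\delta=(1-\eta)/2$. This fixes $K$ independently of any further reduction of $h_0$.

For $w\in[1/2,2]^n$, the $i$th diagonal entry of $H_w$ and the squared norm of its $i$th row both lie in $[0,4h]$. Hence $\|t^w-\mathbf 1\|_\infty\le8h$. For small $h_0$, the continuous map $w\mapsto\omega(t^w)$ therefore sends $[1/2,2]^n$ into itself, and Brouwer's theorem gives a fixed point.

Any fixed point $w^*$ lies in $\mathcal W$ and has $\|w^*-\mathbf 1\|_\infty\le Ch$. With $t^*=t^{w^*}$ it also has $F(w^*)=\langle w^*t^*\rangle=T(t^*)$. Lemmas A.4(a) and A.5(b) give, for every $v\in\mathcal W\cap[0,K]^n$,

$$F(v)-F(w^*)=\langle vt^*\rangle-T(t^*)-\Gamma(v)\ge(c-64Kh)\langle(v-w^*)^2\rangle.$$

Choose $h_0\le c/(128K)$. Applying this inequality to two fixed points, in both orders, proves uniqueness. For the vector $v$ of Theorem 1 we have $F(v)\le F(w^*)+C\varepsilon$, so $\langle(v-w^*)^2\rangle\le C\varepsilon$. The theorem now follows from (3.1) and (A.10). □

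### A.3. Theorem 3

**Proof of Theorem 3.** Put $P^\perp=I-P$, $W=\operatorname{diag}(w^*)$ and $G=H_{w^*}-P$. Let $e_i$ be the coordinate vectors. For any $a\in R^n$, the identity $\sum_jP_{ij}^2=h_i$ gives

$$\|P\operatorname{diag}(a)P^\perp\|_F^2=\frac12\sum_{i,j}P_{ij}^2(a_i-a_j)^2,\qquad \|P\operatorname{diag}(a)P^\perp\|_F^2\le h\|a\|^2.\tag{A.11}$$

We have $G=X(X'WX)^{-1}X'WP^\perp$ and $\|W-I\|\le Ch$. Hence $G=PGP^\perp$, $\|G\|\le Ch$, and

$$\|G\|_F=(1+O(h))\|PWP^\perp\|_F.\tag{A.12}$$

Let $t^\circ_i=1-h_i$. Expanding the rows of $P^\perp-G$ gives

$$t_i^*-t_i^\circ=-2G_{ii}+\|G'e_i\|^2.$$

Because $G=PG$, we have $|G_{ii}|\le\sqrt h\,\|Ge_i\|$ and $\|G'e_i\|\le\sqrt h\,\|G\|$. Thus $\|t^*-t^\circ\|\le C\sqrt h\,\|G\|_F$. Put $W^\circ=\operatorname{diag}(\omega(t^\circ))$. Lemma A.5(a) and (A.11) now give

$$\|P(W-W^\circ)P^\perp\|_F\le Ch\|G\|_F,\qquad \|PW^\circ P^\perp\|_F^2=\tfrac12(\gamma+O(h))^2\mathcal E(X).$$

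Together with (A.12), these prove (4.3) for small $h_0$.

Next, $G_{ii}=w_i^*x_i'(X'WX)^{-1}x_i-h_i=O(h^2)$, so $t_i^*=1-h_i+O(h^2)$. By Lemma A.5(a),

$$w_i^*-w_j^*=\gamma(h_i-h_j)+O(h^2).$$

Moreover $\langle w^*\rangle\ge1$, while $\langle w^*\rangle\langle t^*\rangle+O(h^2)=\langle w^*t^*\rangle=T(t^*)\le\langle t^*\rangle$. Hence $\langle w^*\rangle=1+O(h^2)$. Averaging the last display over $j$ gives (4.2). □

**Proof of the Corollary.** (a) By Theorem 2 we may replace $\widetilde B$ by $B_{w^*}$. The squared norm of the $i$th row of $X(B_{w^*}-\widehat B)=GU$ is distributed as $\|G'e_i\|^2\chi_q^2$, and $\|G'e_i\|\le1$ for small $h_0$. Therefore $\Delta^2(B_{w^*},\widehat B)=\|G\|_F^2/n+o_P(1)$. Now apply (4.3).

(b) With probability tending to one, the set $I=\{i:\widetilde w_i\ge1/4\}$ has at least $(1-\delta_0)n$ elements. Then A4, (A.8) and (A.9) give $\|X(\widetilde B-B_{w^*})\|_F^2=o_P(nq)$. By Chebyshev's inequality, $\|PU\|_F^2=pq+o_P(nq)$ and $\|H_{w^*}U\|_F^2=(p+\|G\|_F^2)q+o_P(nq)$. Since $p/n$ is bounded away from zero, the result follows. □

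### A.4. Theorem 4

Rescaling $c_1$ and $c_2$ by a common factor does not change $T$ or $\omega$, so we take $c_1=1$. Put

$$y_0=1-t_0=(1-\eta)^{1/3}\ge2^{-1/3},\qquad b(y)=(y-y_0)^2(2y+y_0)=2y^3-3y_0y^2+y_0^3.$$

**Lemma A.6.** *If $y$ is a random variable with values in $[0,1]$ and $Ey^2>0$, then*

$$Eb(y)\ge\frac{9t_0}4\,\frac{\operatorname{Var}(y^2)}{Ey^2}.$$

**Proof.** Put $s=(Ey^2)^{1/2}$ and $R=\operatorname{Var}(y^2)/s^2$, so that $R\le1-s^2$. Put also $\kappa=9t_0/4<0.465$. The ratio $(2y+s)/(y+s)^2$ decreases in $y$. Hence

$$Eb(y)=b(s)+E\{(y-s)^2(2y+s)\}\ge b(s)+g(s)R,\qquad g(s)=\frac{s^2(2+s)}{(1+s)^2}.$$

This proves the claim if $g(s)\ge\kappa$. Otherwise $s<3/4$, because $g$ is increasing and $g(3/4)>1/2$. In that case

$$Eb(y)-\kappa R\ge b(s)+(g(s)-\kappa)(1-s^2)=y_0^3-\kappa+s^2\Big(s+\frac2{1+s}-3y_0+\kappa\Big).$$

The middle expression increases with $y_0$, since $s<y_0$ and $\kappa$ decreases with $y_0$. So it suffices to take $y_0=2^{-1/3}$. Then $y_0^3-\kappa>0.035$ and $3y_0-\kappa<1.92$. The tangent at $s=2/3$ gives $2/(1+s)\ge1.68-0.72s$. The right side is therefore at least $0.035-0.24s^2+0.28s^3$. On $s\ge0$ this polynomial is smallest at $s=4/7$, where it exceeds $0.008$. □

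**Proof of Theorem 4.** We first show that

$$T(t)\ge t_0\,\sigma(t).\tag{A.13}$$

Since $c_2\ge1$, the ratio $r_2'/r_1'$ is nondecreasing on $[0,1)$, and $r_1'=0$ beyond 1. So $r_2-\{r_2'(t_0)/r_1'(t_0)\}r_1$ attains its minimum at $t_0$. Averaging over the $z_i$ gives $\langle r_2(z)\rangle\ge r_2(t_0)$, which is (A.13).

Let $v$ be the vector in Theorem 1. It has at least $(1-\eta)n$ positive entries. Hence there is a $\nu\in(0,K/y_0^2]$ such that the vector $y=\min(v/\nu,1)^{1/2}$ satisfies $\langle y^3\rangle=y_0^3$. For $a>0$, the vector $t=1-y+a$ has $\langle r_1(t)\rangle\ge\eta$, so $\sigma(t)\ge1$, and (A.13) gives $\langle vt\rangle\ge t_0$. Letting $a\to0$ yields

$$\nu D\ge t_0,\qquad\text{where } D=\langle y^2(1-y)\rangle.\tag{A.14}$$

In particular $\nu\ge t_0$. With $\bar b=\langle b(y)\rangle$, the constraint $\langle y^3\rangle=y_0^3$ also gives

$$t_0\langle y^2\rangle=D+\bar b/3,\qquad D=t_0y_0^2-\bar b/(3y_0).\tag{A.15}$$

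Apply the equality in (A.8) with $w=\mathbf 1$ and with $y^2$ in place of $v$. Then $N=P^\perp$ and $\|N'V\xi_j\|^2=\|V\xi_j\|^2-a_j^2$. So the $j$th term is $\operatorname{Var}_j(y^2)/E_jy^2$, computed under the distribution that gives index $i$ the mass $\xi_{ji}^2$. Since $\sum_j\xi_{ji}^2=h_i$, Lemma A.6 gives

$$F(y^2)\ge\frac1n\sum_i\Big\{(1-h_i)y_i^2-\frac{4h_i}{9t_0}\,b(y_i)\Big\}.$$

Replacing $h_i$ by $\alpha$ changes the right side by at most $C\beta$. Using (3.1), $F(\mathbf 1)=1-\alpha$, $v\ge\nu y^2$ and (A.15), we obtain

$$1-\alpha+C\varepsilon\ \ge\ F(v)\ \ge\ (1-\alpha)\frac{\nu D}{t_0}+\frac{\nu(3-7\alpha)}{9t_0}\,\bar b-C\beta.$$

Put $\zeta=\varepsilon+\beta$. Since $3-7\alpha\ge7\delta$, (A.14) implies $\bar b\le C\zeta$ and $\nu D/t_0=1+O(\zeta)$. Then (A.15) gives $\nu y_0^2=1+O(\zeta)$. As $b(y)\ge y_0(y-y_0)^2$, it follows that $\langle(\nu y^2-1)^2\rangle\le C\zeta$.

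Finally, $v_i=\nu y_i^2$ unless $y_i=1$, and the fraction of indices with $y_i=1$ is at most $\bar b/b(1)$. Since $v\le K$, we conclude that $\langle(v-\mathbf 1)^2\rangle\le C\zeta$. The theorem follows from (3.1) and (A.10). □

### A.5. Theorem 5

**Proof of Theorem 5.** Let $\iota\in R^n$ equal $1$ on the first copy of $X_0$ and $-1$ on the second. By Lemma A.1(a) and the continuity of $\omega$, the gradient of $T$ near $\mathbf 1$ is $\omega/n$. Lemma A.5(a) shows that the derivative of $a\mapsto T(\mathbf 1+a\iota)$ is $-\gamma a+O(a^2)$. Hence

$$T(\mathbf 1+a\iota)=1-\gamma a^2/2+O(|a|^3).$$

Take $L=X'\operatorname{diag}(\mathbf 1+s\iota)$. For every $i$, the sum of $P_{ij}^2$ over the indices $j$ in either copy is $\alpha/2$. Therefore

$$t(L)=(1-\alpha+\alpha s^2)\mathbf 1-2\alpha s\,\iota.$$

By the homogeneity of $T$,

$$T(t(L))=1-\alpha+\alpha s^2\Big(1-\frac{2\gamma\alpha}{1-\alpha}\Big)+O(|s|^3).$$

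Our assumption on $\alpha$ makes the coefficient of $s^2$ at most $-c$. A small fixed $s$ then gives $\tau_X^2\le1-\alpha-c$.

Apply Lemma A.4 with $w=\mathbf 1$, for which $t^w=(1-\alpha)\mathbf 1$. Since $\langle v\rangle\ge1$, (3.1) gives

$$\Gamma(v)\ge1-\alpha-\tau_X^2-C\varepsilon\ge c-C\varepsilon.$$

For small $\varepsilon_0$, the first assertion follows from (A.8) and (3.1). The second follows from (A.9) and $\widetilde w\le K$. □

## References

[1] P. Bloomfield, G.S. Watson, The inefficiency of least squares, Biometrika 62 (1975) 121–128.

[2] R. Couillet, F. Pascal, J.W. Silverstein, The random matrix regime of Maronna's M-estimator with elliptically distributed samples, J. Multivariate Anal. 139 (2015) 56–78.

[3] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

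[4] L. Davies, The asymptotics of S-estimators in the linear regression model, Ann. Statist. 18 (1990) 1651–1675.

[5] D. Donoho, A. Montanari, High dimensional robust M-estimation: asymptotic variance via approximate message passing, Probab. Theory Related Fields 166 (2016) 935–969.

[6] N. El Karoui, D. Bean, P.J. Bickel, C. Lim, B. Yu, On robust regression with high-dimensional predictors, Proc. Natl. Acad. Sci. USA 110 (2013) 14557–14562.

[7] M. García Ben, E. Martínez, V.J. Yohai, Robust estimation for the multivariate linear model based on a τ-scale, J. Multivariate Anal. 97 (2006) 1600–1622.

[8] P.J. Huber, Robust regression: asymptotics, conjectures and Monte Carlo, Ann. Statist. 1 (1973) 799–821.

[9] W. Kruskal, When are Gauss–Markov and least squares estimators identical? A coordinate-free approach, Ann. Math. Statist. 39 (1968) 70–75.

[10] N.L. Kudraszow, R.A. Maronna, Estimates of MM type for the multivariate linear model, J. Multivariate Anal. 102 (2011) 1280–1292.

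[11] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000) 1302–1338.

[12] L. Lei, P.J. Bickel, N. El Karoui, Asymptotics for high dimensional regression M-estimates: fixed design results, Probab. Theory Related Fields 172 (2018) 983–1079.

[13] H.P. Lopuhaä, Multivariate τ-estimators for location and scatter, Canad. J. Statist. 19 (1991) 307–321.

[14] H.P. Lopuhaä, V. Gares, A. Ruiz-Gazen, S-estimation in linear models with structured covariance matrices, Ann. Statist. 51 (2023) 2415–2439.

[15] R.A. Maronna, V.J. Yohai, Correcting MM estimates for "fat" data sets, Comput. Statist. Data Anal. 54 (2010) 3168–3173.

[16] R.A. Maronna, V.J. Yohai, Robust and efficient estimation of multivariate scatter and location, Comput. Statist. Data Anal. 109 (2017) 64–75.

[17] D.M. Rocke, Robustness properties of S-estimators of multivariate location and shape in high dimension, Ann. Statist. 24 (1996) 1327–1345.

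[18] V.J. Yohai, R.H. Zamar, High breakdown-point estimates of regression by means of the minimization of an efficient scale, J. Amer. Statist. Assoc. 83 (1988) 406–413.
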